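# When more data hurts optimally tuned ridge regression on a stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent samples, the limiting risk of optimally tuned ridge regression never increases with the sample size. We determine exactly how far this guarantee extends to the stationary Gaussian time series studied by Atanasov, Zavatone-Veth and Pehlevan. Let $M$ and $L$ bound the ratio of the largest to the smallest value of the covariate and noise power spectra, respectively. We find every pair $(M,L)$ for which monotonicity is guaranteed. It holds for all stationary noise if and only if $M\le2$, and beyond this point more data can multiply the tuned excess risk by a worst-case factor of exactly $M^2/4(M-1)$. When the noise has the same correlations as the covariates, the threshold is $17+12\sqrt2$, and we again obtain the exact factor. For exponentially correlated covariates, monotonicity holds for all stationary noise if and only if neighboring samples have correlation at most $2-\sqrt3$. Finally, we construct stationary processes with prescribed learning curves, including curves that rebound infinitely often.

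## I. Introduction

A longer record should give a better fit. Least squares violates this expectation near the interpolation threshold [2], but for independent samples the violation disappears once a ridge penalty is tuned. Nakkiran *et al.* [3] proved this for isotropic Gaussian data. They also gave a non-Gaussian, heteroscedastic example in which two samples are slightly worse than one. Patil and Du [4] established monotonicity in the proportional limit for general covariances and responses, and Patil, Du and Tibshirani [5] extended it to shifted test distributions.

Atanasov, Zavatone-Veth and Pehlevan [1] computed the limiting risk when the samples are correlated. Several of their findings suggest that stationary correlations are a mild perturbation. Correlations enlarge the effective ridge, and they soften the double descent peak when the noise shares them. Mismatched noise enters the risk in the same way as covariate shift. For the processes they examine, noiseless scaling exponents are unchanged. It is therefore natural to try to strengthen these findings to the guarantee available for independent data: after tuning, more samples never hurt.

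Other work on dependent data does not settle this question. Moniri and Hassani [6] find the optimal ridge for white noise and a random isotropic teacher, where ridge regression is a Bayes estimator. Luo, Li and Sur [7] show how to tune the ridge for rotationally invariant designs. Multiple descent can be produced by structured features [8, 9] and, at vanishing ridge, by dependent designs [10]. To our knowledge, no sharp condition for monotonicity of the tuned risk is available for time series with correlated noise.

Here we find the exact limits of such a strengthening. We first give the full phase diagram for monotonicity in terms of the dynamic ranges of the two power spectra (Theorem IV.1). We then compute the largest possible increase in risk, both for arbitrary and for matched noise (Theorem IV.2). The failure already occurs for exponential correlations, the running example of [1]. At the correlation length $\xi=100$ used there, lengthening the record can raise the tuned excess risk seventyfold (Theorem IV.3). Thus the duality between noise mismatch and covariate shift does not transfer the guarantee of [5]. Last, we describe the learning curves that unbounded spectra can produce (Theorem V.1).

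## II. Setup and notation

We use the model of [1]. There are $T$ samples in dimension $N$, with

$$
\mathbf X=\mathbf K^{1/2}\mathbf Z\boldsymbol\Sigma^{1/2},\qquad \mathbf y=\mathbf X\bar{\mathbf w}+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf K').
$$

The matrix $\mathbf Z$ has independent standard Gaussian entries and is independent of $\boldsymbol\epsilon$. Writing $\hat{\boldsymbol\Sigma}=\mathbf X^\top\mathbf X/T$, the ridge estimator and its excess risk on an independent test point are

$$
\hat{\mathbf w}_\lambda=(\hat{\boldsymbol\Sigma}+\lambda)^{-1}\mathbf X^\top\mathbf y/T,\qquad R(\lambda)=(\hat{\mathbf w}_\lambda-\bar{\mathbf w})^\top\boldsymbol\Sigma(\hat{\mathbf w}_\lambda-\bar{\mathbf w}).
$$

Both processes are stationary. With $\langle\cdot\rangle$ denoting the average over $\theta\in[-\pi,\pi]$,

$$
K_{ts}=\langle f e^{i(t-s)\theta}\rangle,\qquad K'_{ts}=\langle g\,e^{i(t-s)\theta}\rangle .
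$$

The **power spectra** $f>0$ and $g\ge0$ are even, with $\langle f\rangle=\langle g\rangle=1$. The noise is **matched** if $g=f$ and **white** if $g=1$. The **dynamic range** of a function is its essential supremum divided by its essential infimum.

Let $\boldsymbol\Sigma$ have eigenpairs $(x_j,\mathbf e_j)$, with all $x_j$ in a fixed compact subset of $(0,\infty)$. We let $N,T\to\infty$ with $T/N\to n\in(0,\infty)$, and assume weak convergence to finite measures:

$$
\frac1N\sum_j\delta_{x_j}\to\mu,\qquad \sum_j(\mathbf e_j^\top\bar{\mathbf w})^2\delta_{x_j}\to\omega .
$$

We call $(\mu,\omega,\sigma)$ a **problem**. An atom of $\omega$ may lie outside the support of $\mu$, since a single eigenvalue does not affect $\mu$. The **tuned risk** is

$$
R^*(n)=\inf_{\lambda>0}\ \lim_{N,T\to\infty}\mathbb E R(\lambda).
$$

Increasing $n$ means observing the same process for longer. We call $(f,g)$ **monotone** if $R^*$ is nonincreasing for every problem.

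## III. Deterministic equivalents

### A. The limiting risk

The features enter through

$$
\mathrm{df}_j(\kappa)=\int\frac{x^j\,d\mu}{(x+\kappa)^j},\qquad \eta(\kappa)=\frac{\mathrm{df}_2}{\mathrm{df}_1}\in(0,1),\qquad B(\kappa)=\int\frac{\kappa^2x\,d\omega}{(x+\kappa)^2}.
$$

We write $u$ for the second renormalized ridge, called $\tilde\kappa$ in [1]. The correlations enter through

$$
p(u)=\Big\langle\frac f{f+u}\Big\rangle,\qquad A_g(u)=\Big\langle\frac{gf}{(f+u)^2}\Big\rangle,\qquad D=uA_1=p-A_f,
$$

and the two ratios

$$
U_g=A_g/p,\qquad V_g=A_g/D .
$$

Note that $U_f=V_f/(1+V_f)$ and $V_g=U_g(1+V_f)$.

**Lemma III.1.** *For each $\lambda>0$ there is a unique positive pair $(\kappa,u)$ with*

$$
\mathrm{df}_1(\kappa)=n\,p(u) \tag{1}
$$

*and $\lambda=\kappa u\,p(u)$. The expected risk converges to*

$$
\mathcal R=\frac{B+\sigma^2\eta U_g}{1-\eta U_f}. \tag{2}
$$

*If $n\ne1$ and $f$ is bounded away from zero, then also $\inf_{\lambda>0}\mathbb ER(\lambda)\to R^*(n)$.*

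*Proof.* Formula (2) is the stationary case of [1, Theorem IV.3], where it is derived diagrammatically. Appendix A gives a direct proof covering all integrable spectra. ∎

Thus $R^*(n)$ is the infimum of (2) along the curve (1). The last part of the lemma applies to all our counterexamples, so they also hold at large finite $N$.

Formula (2) is unchanged by $(f,g,u,\sigma^2)\mapsto(\alpha f,\alpha'g,\alpha u,\sigma^2\alpha/\alpha')$. We may therefore drop the normalization of $f$ and $g$ when convenient. Scaling $\omega$ and $\sigma^2$ together only scales the risk.

### B. Comparing two sample sizes

Our upper bounds compare two sample sizes at the same $\kappa$, an idea that also underlies [4].

**Lemma III.2.** *Let $\Lambda\ge1$. Suppose that each of $V_f$, $V_g$ and $U_g$ grows by at most a factor $\Lambda$ between any $u$ and any $u'>u$. Then $R^*(n')\le\Lambda R^*(n)$ for every problem and all $n'>n$.*

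*Proof.* The function $U_f=V_f/(1+V_f)$ inherits the bound. Rewrite (2) as

$$
\mathcal R=B+\eta\,(BW_f+\sigma^2W_g),\qquad W_g=\Big(\frac{1-\eta}{U_g}+\frac\eta{V_g}\Big)^{-1}. \tag{3}
$$

Given $(\kappa,u)$ satisfying (1) at $n$, keep $\kappa$ and solve (1) at $n'$. Since $p$ decreases from $1$ to $0$, the solution has $u'>u$. The values of $B$ and $\eta$ are unchanged, and $W_f$ and $W_g$ grow by at most $\Lambda$. ∎

### C. A problem with explicit tuning

A lower bound must hold for every choice of ridge. We use a few strong features and many weak ones, as in benign overfitting [11].

**Lemma III.3.** *Let $f$ have finite dynamic range, and fix $\sigma>0$ and $a>0$. Take $\mu=\varepsilon^2\delta_1+(1-\varepsilon^2)\delta_{\varepsilon^2}$ and $\omega=\delta_1$. Then*

$$
\lim_{\varepsilon\to0}\frac{R^*(a\varepsilon)}{\sigma^2\varepsilon}=J(a):=\min_{0\le u\le\infty}\Phi_a(u),\qquad \Phi_a=\Big(\frac1{ap}+ap\Big)U_g,
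$$

*where $\Phi_a$ is extended to the endpoints by continuity.*

*Proof.* Fix $u\in(0,\infty)$. Equation (1) gives $\kappa\sim\varepsilon/(ap)$, so $B=O(\varepsilon^2)$ and $\mathrm{df}_2\sim\varepsilon^2(1+a^2p^2)$. Hence $\mathcal R\sim\sigma^2\varepsilon\Phi_a(u)$, which proves the upper bound.

For the lower bound, use $\mathcal R\ge B+\sigma^2\eta U_g$. Only pairs with $B=\kappa^2/(1+\kappa)^2=O(\varepsilon)$ can compete. Uniformly over these pairs,

$$
\mathrm{df}_2\ge\frac{\varepsilon^2}{(1+\kappa)^2}+(\mathrm{df}_1-\varepsilon^2)_+^2=(1-o(1))\,\varepsilon^2(1+a^2p^2).
$$

Dividing by $\mathrm{df}_1=a\varepsilon p$ completes the proof. ∎

## IV. Monotonicity of the tuned risk

### A. Warm-up: uncorrelated covariates

If $f=1$, then $U_g=1/(1+u)$ and $V_g=1/u$ for every $g$. Lemma III.2 gives monotonicity, whatever the noise correlations.

To see what changes when $f$ varies, observe that $U_g$ is proportional to $nA_g$ at fixed $\kappa$. Each frequency transmits noise with gain $f/(f+u)^2$. A longer record contains more frequencies, and $u$ rises to compensate. This suppresses the weak frequencies while leaving the strong ones almost untouched. If the noise is concentrated at the strong frequencies, more of it reaches the estimator.

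### B. The phase diagram

Define

$$
L_c(M)=\begin{cases}\infty,&M\le2,\\[2pt] \Big(\sqrt{2M}+\dfrac{\sqrt M}{\sqrt M-\sqrt2}\Big)^2,&2<M\le3+2\sqrt2,\\[6pt] 17+12\sqrt2,&M\ge3+2\sqrt2 .\end{cases}
$$

**Theorem IV.1.** *Let $1\le M<\infty$ and $1\le L\le\infty$. Every pair $(f,g)$ with dynamic ranges at most $M$ and $L$ is monotone if and only if*

$$
\boxed{M\le17+12\sqrt2\quad\text{and}\quad L\le L_c(M).}
$$

*Proof.* See Appendices B.1 and B.2 for sufficiency, and B.3 and B.4 for necessity. ∎

The two conditions fail for different reasons. If $L>L_c(M)$, there are counterexamples at any prescribed finite, positive signal-to-noise ratio. If $M>17+12\sqrt2\approx33.97$, there are counterexamples with no noise at all. In that case an unlearned part of the teacher acts as matched noise.

### C. The largest possible increase

**Theorem IV.2.** *Consider the smallest $\Lambda\ge1$ such that $R^*(n')\le\Lambda R^*(n)$ for all $n'>n$, all problems, and all $f$ of dynamic range at most $M$.*

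*(a) If $g$ is arbitrary, then $\Lambda=1$ for $M\le2$, and otherwise*

$$
\boxed{\Lambda=\frac{M^2}{4(M-1)}.}
$$

*(b) If $g=f$, put $c=\sqrt M+1/\sqrt M-1$. Then*

$$
\boxed{\Lambda=\max_{s\ge1}\left(\frac{cs^2+2s+1}{s\,(s^2+2s+c)}\right)^2.}
$$

*This equals $1$ exactly when $M\le17+12\sqrt2$, and it is asymptotic to $\sqrt M/4$ as $M\to\infty$.*

*Proof.* See Appendix B.5. ∎

The factor in (a) is approached by lengthening the record by a factor $M-1$. The factor in (b) is approached with isotropic features and $T>N$. It therefore occurs in the setting where the CorrGCV estimator of [1] applies, and accurate estimation of the risk does not remove it.

### D. Exponential correlations

**Theorem IV.3.** *Let $K_{ts}=\rho^{|t-s|}$ with $\rho=e^{-1/\xi}$. With white or matched noise, $(f,g)$ is monotone for every $\xi$. It is monotone for every $g$ if and only if*

$$
\boxed{\rho\le2-\sqrt3.}
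$$

*Above this threshold, exponentially correlated noise can make $R^*(n')/R^*(n)$, with $n'>n$, exceed any number smaller than*

$$
\frac{1+\rho^2}{2\sqrt{2\rho}\,(1-\rho)} .
$$

*Proof.* See Appendix B.6. ∎

The critical correlation length is $1/\log(2+\sqrt3)\approx0.76$ time steps. The lower bound grows as $\xi/\sqrt2$, and it exceeds $70$ at $\xi=100$. The double descent experiments of [1] use white and matched noise, both of which are monotone after tuning. Our counterexample uses noise that decorrelates more slowly than the covariates.

## V. Scaling of the learning curve

We now allow $f$ to be unbounded, and take the simplest problem at a fixed noise level.

**Theorem V.1.** *Let $\boldsymbol\Sigma=\mathbf I$, $\|\bar{\mathbf w}\|=1$, $\sigma>0$ and $g=f$. As $n\to\infty$,*

$$
R^*(n)\sim\sigma^2H(n),\qquad H(n)=n\Big\langle\frac{f^2}{(f+n)^2}\Big\rangle .
$$

*The function $H$ satisfies $|d\log H/d\log n|\le1$ and $\int_0^\infty H\,dn/n=1$.*

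*Conversely, let $r:[1,\infty)\to(0,\infty)$ satisfy $\int_1^\infty r\,dn/n<\infty$. Suppose that $\log r$ is Lipschitz in $\log n$ with constant less than $1$. Then there is an $f$, bounded away from zero, for which $R^*(n)\asymp r(n)$ as $n\to\infty$.*

*Proof.* See Appendix C. ∎

In particular, every decay $n^{-\gamma}$ with $0<\gamma<1$ occurs, whereas independent samples give $n^{-1}$. We can also alternate the logarithmic slopes $-3/4$ and $+1/4$ over pairs of intervals of equal and growing length. This gives a single process whose tuned risk rebounds infinitely often, by unbounded factors. The invariance of noiseless exponents in [1] therefore does not extend to noisy labels and general stationary correlations.

## VI. Conclusion

We have determined when tuning the ridge guarantees that a longer stationary record is at least as useful as a shorter one. For arbitrary and for matched noise, we have also found the exact cost when the guarantee fails.

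The results concern the proportional limit, positive ridges, independent test points, and the separable Gaussian model of [1]. We have not computed the worst-case factor for general finite $L$, only where it equals one. Negative ridges or feature-dependent time scales could change the thresholds.

One practical consequence concerns preprocessing. Applying the same finite filter to covariates and labels multiplies $f$ and $g$ by a common function and preserves the teacher. If the filter flattens the covariate spectrum to within a factor of two, Theorem IV.1 guarantees monotonicity with no knowledge of the noise. No larger factor suffices.

## Appendix A: Proof of the risk formula

The argument is a standard leave-one-out calculation; compare [13]. Constants may depend on $\lambda$, except in A.3.

### 1. Toeplitz averages

We need the following form of Szegő's theorem [14]. If $F(k)$ is a polynomial in $(1+\phi k)^{-1}$ with $\phi>0$, then

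$$
T^{-1}\operatorname{Tr}[\mathbf K'F(\mathbf K)]\to\langle gF(f)\rangle. \tag{4}
$$

A Toeplitz matrix with real symbol $b$ has trace norm at most $T\langle|b|\rangle$. We may therefore replace $g$ by a Fejér mean with uniformly small error, and then do the same for $f$ using the resolvent identity. For nonnegative trigonometric polynomials, the two matrices differ by bounded rank from commuting nonnegative circulants. For these, (4) is a Riemann sum.

### 2. A fixed ridge

Rotate the samples so that $\mathbf K=\operatorname{diag}(k_i)$, and let $\mathbf z_i$ be the rows of $\mathbf Z$. For $\zeta$ near zero, put

$$
\mathbf P=\lambda\boldsymbol\Sigma^{-1}+\zeta,\qquad \mathbf G=\Big(\mathbf P+\frac1T\sum_ik_i\mathbf z_i\mathbf z_i^\top\Big)^{-1},\qquad \mathbf v=\lambda\boldsymbol\Sigma^{-1/2}\bar{\mathbf w}.
$$

Since $\mathbf G$ is even in each $\mathbf z_i$, the off-diagonal entries of $\mathbf K'$ do not contribute to the expected risk. At $\zeta=0$,

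$$
\mathbb ER=\mathbf v^\top\mathbb E[\mathbf G^2]\mathbf v+\frac{\sigma^2}{T^2}\sum_iK'_{ii}k_i\,\mathbb E[\mathbf z_i^\top\mathbf G^2\mathbf z_i]. \tag{5}
$$

Let $\mathbf G_i$ omit row $i$, and define

$$
\phi_i=\frac{\mathbf z_i^\top\mathbf G_i\mathbf z_i}T,\quad \psi_i=\frac{\mathbf z_i^\top\mathbf G_i^2\mathbf z_i}T,\quad \phi=\frac{\mathbb E\operatorname{Tr}\mathbf G}T,\quad \psi=\frac{\mathbb E\operatorname{Tr}\mathbf G^2}T .
$$

The resolvents have bounded norm. Jensen's inequality and $\sum k_i=T$ bound $\phi$ away from zero. By interlacing, removing a row changes $\operatorname{Tr}\mathbf G$ and $\operatorname{Tr}\mathbf G^2$ by $O(1)$. The Efron–Stein inequality and the variance formula for Gaussian quadratic forms then give

$$
\mathbb E(\phi_i-\phi)^2+\mathbb E(\psi_i-\psi)^2=O(1/T)
$$

uniformly in $i$. By the Sherman–Morrison formula,

$$
\mathbf I=\mathbf P\mathbf G+\frac1T\sum_i\frac{k_i}{1+k_i\phi_i}\mathbf z_i\mathbf z_i^\top\mathbf G_i .
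$$

Replacing $\phi_i$ by $\phi$ changes the coefficient by at most $k_i|\phi_i-\phi|/\phi$. The new coefficient is at most $1/\phi$, and $\|\mathbb E(\mathbf G_i-\mathbf G)\|=O(k_i/T)$. Taking expectations against unit vectors gives

$$
\|\mathbb E\mathbf G-(\mathbf P+h)^{-1}\|=O(T^{-1/2}),\qquad h=\frac1T\sum_i\frac{k_i}{1+k_i\phi}.
$$

By (4), each limit point of $(\phi,h)$ satisfies, with $u=1/\phi$,

$$
h=\Big\langle\frac f{1+f\phi}\Big\rangle=up(u),\qquad n\phi=\int\frac{d\mu}{\lambda/x+\zeta+h}. \tag{6}
$$

Multiply the second equation by $h$. Its left side becomes $np(u)$, which has negative derivative in $u$, while its right side has positive derivative. The solution is therefore unique and smooth in $\zeta$. At $\zeta=0$, setting $\kappa=\lambda/h$ gives (1).

Quadratic forms of $\mathbb E\mathbf G$ are convex in $\zeta$, so their derivatives converge too. In particular, $\psi$ tends to $-\phi'(0)$. Differentiating (6) at zero gives, in the limit,

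$$
h'=u^2A_f\psi,\qquad \psi=\frac{(1+h')\eta}{u^2p},\qquad\text{so}\qquad 1+h'=\frac1{1-\eta U_f}.
$$

The first term of (5) thus tends to $(1+h')B$. The second term equals

$$
\frac{\sigma^2}T\sum_iK'_{ii}\,\mathbb E\frac{k_i\psi_i}{(1+k_i\phi_i)^2}.
$$

The fraction is bounded because $\psi_i\le C\phi_i$. It is also Lipschitz near $(\phi,\psi)$, uniformly in $k_i$. By (4), this term tends to $\sigma^2\psi u^2A_g=(1+h')\sigma^2\eta U_g$. This proves (2).

### 3. Uniformity in the ridge

Suppose $n\ne1$ and $f$ is bounded away from zero. The smallest nonzero eigenvalue of $\mathbf Z^\top\mathbf Z/T$ tends to $(1-n^{-1/2})^2$ [15]. Hence, for some $c_0>0$, the event $\Omega$ that all nonzero eigenvalues of $\hat{\boldsymbol\Sigma}$ exceed $c_0$ has probability tending to one. On $\Omega$, for $\lambda<\lambda'$,

$$
\mathbb E_{\boldsymbol\epsilon}\|\hat{\mathbf w}_\lambda\|^2\le\|\bar{\mathbf w}\|^2+\frac{\sigma^2}{c_0},\qquad \|\hat{\mathbf w}_\lambda-\hat{\mathbf w}_{\lambda'}\|\le\frac{\lambda'-\lambda}{c_0+\lambda'}\|\hat{\mathbf w}_\lambda\|.
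$$

Also $\lambda\|\hat{\mathbf w}_\lambda\|^2\le\|\mathbf y\|^2/T$. The functions $\lambda\mapsto\mathbb E[R(\lambda)1_\Omega]$ are therefore equicontinuous on $[0,\infty]$.

At fixed $\lambda>0$, the quantity $\mathbb E_{\boldsymbol\epsilon}R(\lambda)$ is bounded uniformly in $\mathbf X$. These functions thus converge to (2) pointwise, and hence uniformly. This gives $\liminf\inf_\lambda\mathbb ER\ge R^*$. The reverse inequality follows from pointwise convergence. ∎

## Appendix B: Deferred proofs of main results

Throughout, $\nu$ is the probability measure on frequencies with density proportional to $f/(f+u)^2$.

### 1. Growth of $V_g$

Put $\Gamma_M(s)=(\sqrt M s+1)/(\sqrt M+s)$, and $\Gamma_\infty(s)=s$. We use an inequality of Karamata [12]: if positive random variables $g,w$ have dynamic ranges at most $\ell_1^2,\ell_2^2$, then

$$
\frac{\mathbb E[gw]}{\mathbb Eg\,\mathbb Ew}\le\Big(\frac{\ell_1\ell_2+1}{\ell_1+\ell_2}\Big)^2. \tag{7}
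$$

For completeness, scale the variables into $[1,\ell_i^2]$ and write their means as $1+(\ell_i^2-1)\alpha_i$. By symmetry, assume $\alpha_1\le\alpha_2$. Their covariance is at most $(\ell_1^2-1)(\ell_2^2-1)\alpha_1(1-\alpha_2)$. After division by the means, this bound decreases in $\alpha_2$, so we may set $\alpha_2=\alpha_1$. By Cauchy–Schwarz, the product of the means is then at least $(\ell_1+\ell_2)^2\alpha_1(1-\alpha_1)$. This proves (7). The case $\ell_1=\infty$, with bound $\ell_2^2$, is immediate.

Now let $u'=s^2u$ with $s\ge1$, and put $w=(f+u)^2/(f+u')^2$. Since $V_g(u)=\mathbb E_\nu g/u$,

$$
\frac{V_g(u')}{V_g(u)}=\frac1{s^2}\,\frac{\mathbb E_\nu[gw]}{\mathbb E_\nu g\,\mathbb E_\nu w}.
$$

Scale $f$ into $[1/m,m]$, where $m=\sqrt M$, and put $v=\sqrt{uu'}$. The dynamic range of $\sqrt w$ is at most

$$
\frac{v+1/v+ms+1/(ms)}{v+1/v+m/s+s/m}\le\frac{2+ms+1/(ms)}{2+m/s+s/m}=\Gamma_M(s)^2 .
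$$

By (7),

$$
\frac{V_g(u')}{V_g(u)}\le\frac{\Gamma_L\big(\Gamma_M(s)^2\big)^2}{s^2}. \tag{8}
$$

The derivative of $\log\Gamma_M$ with respect to $\log s$ is at most $\tau_M=(\sqrt M-1)/(\sqrt M+1)$, with $\tau_\infty=1$. So (8) is at most $s^{4\tau_M\tau_L-2}$, and $V_g$ is nonincreasing whenever $\tau_M\tau_L\le1/2$.

This holds throughout the region of Theorem IV.1. If $M\le3+2\sqrt2$, then $\tau_M<1/2$. Otherwise $M,L\le17+12\sqrt2$, so $\tau_M,\tau_L\le1/\sqrt2$. Taking $g=f$ in (8) shows that $V_f$ is nonincreasing as well.

### 2. Growth of $U_g$

Let $z=(f+u)/\mathbb E_\nu(f+u)$. It has mean one under $\nu$ and dynamic range at most $M$. Differentiation gives

$$
\frac{d\log U_g}{du}=\frac{\mathbb E_\nu[g\,(1-2/z)]}{\mathbb E_\nu g\ \mathbb E_\nu(f+u)}. \tag{9}
$$

We show that this is nonpositive when $L\le L_c(M)$. That is clear if $z\le2$ almost everywhere, which is always the case for $M\le2$. Otherwise $L$ is finite, and we scale $g$ into $[1,L]$. Define

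$$
\chi(z)=\frac2z+\frac1{1-z},\qquad\text{so that}\qquad 1-\frac2z=(z-1)\chi(z),\quad \chi(2/z)=\frac1{\chi(z)}.
$$

On $(0,1)$, the function $\chi$ is convex, with minimum $3+2\sqrt2$ at $2-\sqrt2$. Consequently,

$$
L_c(M)=\min_{\sqrt{2/M}\le z<1}\chi(z)^2 .
$$

On the same interval, $\chi(z)=2z^{-1}+1+z+z^2+\cdots$ has positive coefficients. For any values $z_1<1$ and $z_2>2$ in the essential range of $z$, Cauchy–Schwarz therefore gives

$$
\frac{\chi(z_1)}{\chi(z_2)}=\chi(z_1)\chi(2/z_2)\ge\chi\big(\sqrt{2z_1/z_2}\big)^2\ge L_c(M)\ge L .
$$

Choose $b\ge0$ between $\sup_{z_2}L\chi(z_2)$ and $\inf_{z_1}\chi(z_1)$. Checking the ranges $z<1$, $1\le z\le2$ and $z>2$ separately shows that

$$
g\,(1-2/z)\le b\,(z-1).
$$

The right side has mean zero, so $U_g$ is nonincreasing. Together with B.1 and Lemma III.2, this proves sufficiency in Theorem IV.1. ∎

### 3. Failure when $L>L_c(M)$

We may assume $2<M\le3+2\sqrt2$ and $L<\infty$. Let $f$ take the values $z_1=\sqrt{2/M}$ and $z_2=\sqrt{2M}$, with weights chosen so that $\langle1/f\rangle=1$. Let $g$ equal $1$ on the lower level and $L$ on the upper level.

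At $u=0$ we have $z=f$. The numerator of (9) increases in $L$ and vanishes at $L=\chi(z_1)/\chi(z_2)=L_c(M)$. Hence $U_g'(0)>0$ for $L>L_c(M)$. To show that retuning cannot avoid this increase, we prove

$$
\Phi_1(u)>2U_g(0)=\Phi_1(0)\qquad\text{for }0<u\le\infty. \tag{10}
$$

The ratio $A_g(u)/A_g(0)$ is the mean of $f^2/(f+u)^2$ under the law with density proportional to $g/f$. It increases in $L$, so it suffices to prove (10) at $L=L_c(M)$. There, $1/f$ has mean $1/2$ under this law.

The two values of $1/f$ have product $1/2$ and sum $1+k$, where $1/2<k\le1$. Putting $v=u/(1+ku)$, we obtain

$$
p=\frac{1+ku}{1+(1+k)u+u^2/2},\qquad \frac{A_g(u)}{A_g(0)p^2}=\frac{1+(2k+1)u+(k^2+\frac32k)u^2}{(1+ku)^2}=1+v+\frac k2v^2 .
$$

So (10) reads $(1+p^2)(1+v+kv^2/2)>2$. This is clear for $v\ge1$, which includes $u=\infty$. For $0<v<1$, we have $1/p=1+v+uv/2$ and $u\le v/(1-v)$. Thus $p\ge(1-v)/(1-v^2/2)$, and

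$$
\frac2{1+p^2}\le1+v+\frac{v^4(1-v)}{8(1-v)+v^4}\le1+v+\frac{v^4}8<1+v+\frac k2v^2 .
$$

This proves (10).

Return to $L>L_c(M)$, and choose $u_0>0$ with $U_g>U_g(0)$ on $(0,u_0]$. For any $a>1$, we then have $\Phi_a>2U_g(0)$ on $[0,u_0]$. On $[u_0,\infty]$ we have $\Phi_a\ge\Phi_1/a$, so (10) and compactness give the same inequality for $a$ close to $1$. Hence $J(a)>J(1)$, and Lemma III.3 provides the counterexample. ∎

### 4. Failure when $M>17+12\sqrt2$

Put $m=\sqrt M$ and $c=m+1/m-1$. Let $f$ take the values $m$ and $1/m$ with weights $1/(m+1)$ and $m/(m+1)$. Then $\langle f\rangle=1$ and $\langle f^2\rangle=\langle1/f\rangle=c$, which gives

$$
p=\frac{1+u}{1+(c+1)u+u^2},\qquad \frac{A_f}{p^2}=\frac{1+2u+cu^2}{(1+u)^2},\qquad V_f=\frac{1+2u+cu^2}{u(c+2u+u^2)}. \tag{11}
$$

First take matched noise. Set

$$
y=\frac{u-1}{u+1},\qquad b=\frac{c-1}{c+3},\qquad a_0=\frac{c+3}2,\qquad r=a_0p=\frac{1-y}{1-by^2}.
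$$

The assumption on $M$ means $c>5$, so $1/2<b<1$. As a function of $y\in[-1,1]$,

$$
\Phi_{\ell a_0}=\tfrac12\,(\ell^{-1}+\ell r^2)(1+2by+by^2).
$$

At $\ell=1$ and $y=0$, this has value $1$ and $y$-derivative $2b-1>0$. Thus $J(a_0)<1$. For $y\ge0$ we have $r\ge1-y$, and so

$$
\Phi_{a_0}\ge(1-y+y^2/2)(1+y+y^2/2)=1+y^4/4\ge1 .
$$

Choose $1<\ell<1/J(a_0)$. For $y\ge0$, we get $\Phi_{\ell a_0}\ge1/\ell>J(a_0)$. For $y\le0$, we have $r\ge1$ and hence $\Phi_{\ell a_0}>\Phi_{a_0}\ge J(a_0)$. Therefore $J(\ell a_0)>J(a_0)$. Lemma III.3 gives a matched problem with $R^*(n')>R^*(n)$ for some $n<n'<1$.

Now remove the noise, and add to $\omega$ an atom of mass $\sigma^2/x_0$ at $x_0$. This adds $\sigma^2\kappa^2/(\kappa+x_0)^2$ to $B$. Since $n'<1$, equation (1) keeps $\kappa$ bounded away from zero at both sample sizes. As $x_0\to0$, the new risk is therefore

$$
(1-o(1))\,\frac{B+\sigma^2}{1-\eta U_f}=(1-o(1))\,(\mathcal R_{\rm matched}+\sigma^2),
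$$

uniformly in the ridge. For small $x_0$, this noiseless problem is not monotone.

Finally, $R^*$ is an infimum of increasing affine functions of the noise variance, so it is continuous at zero noise. The counterexample persists under weak noise with any spectrum. This completes Theorem IV.1. ∎

### 5. Worst-case factors

*Arbitrary noise.* Scale $f$ into $[1,M]$. For $u'>u$, comparing integrands gives

$$
\frac{A_g(u')}{A_g(u)}\le\Big(\frac{M+u}{M+u'}\Big)^2,\qquad \min\Big\{\frac{p(u')}{p(u)},\frac{D(u')}{D(u)}\Big\}\ge\frac{1+u}{1+u'} .
$$

For every $g$, including $g=f$, the growth of $U_g$ and $V_g$ is thus bounded by that of $(1+u)/(M+u)^2$. This function decreases if $M\le2$. Otherwise it rises from $1/M^2$ to $1/(4(M-1))$ at $u=M-2$, and then decreases. Lemma III.2 gives the upper bound.

For the lower bound, let $M>2$. Let $f=M$ on a symmetric band containing a fraction $\beta$ of the frequencies, and $f=1$ elsewhere. Let $g=1/\beta$ on the band and $g=0$ elsewhere. Then $A_g=M/(M+u)^2$ and $1\le(1+u)p\le1+\beta M$. As $\beta\to0$, uniformly in $u$,

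$$
\Phi_a(u)\to\frac Ma\,\frac{(1+u)^2+a^2}{(M+u)^2}.
$$

At $a=1$ and $u=0$, the limit is $2/M$. At $a=M-1$, it is at least $M/(2(M-1))$ for all $u$, because $(1+u)^2+a^2\ge(M+u)^2/2$. Lemma III.3 now proves (a).

*Matched noise.* Expanding the composition gives

$$
\Gamma_M\big(\Gamma_M(s)^2\big)=\frac{cs^2+2s+1}{s^2+2s+c}.
$$

The upper bound follows from (8) and Lemma III.2.

For the lower bound, take $\mu=\omega=\delta_1$ and $n>1$, and define $u_n$ by $np(u_n)=1$. Letting $\kappa\to0$ shows that $R^*(n)\le\sigma^2V_f(u_n)$. As $\sigma\to0$, any competing pair must have $B\to0$, and hence $\eta\to1$ and $u\to u_n$. By (3),

$$
R^*(n)/\sigma^2\to V_f(u_n).
$$

Use the spectrum in (11), which is defined for every $M$ and satisfies $V_f(1/s)=1/V_f(s)$. With $n=1/p(1/s)$ and $n'=1/p(s)$, the ratio of tuned risks tends to $V_f(s)^2$. This matches the upper bound.

For $s>1$, the inequality $V_f(s)\le1$ factors as $(s-1)(s^2+(3-c)s+1)\ge0$. It holds for all such $s$ exactly when $c\le5$, that is, $M\le17+12\sqrt2$. Lastly, $V_f(s)\le(c+3)/(2\sqrt c)$ for $s\ge1$, while $V_f(\sqrt c)\sim\sqrt c/2$. Hence $\Lambda\sim\sqrt M/4$. ∎

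### 6. Exponential correlations

Here $f=(1-\rho^2)/(1-2\rho\cos\theta+\rho^2)$. Put $F=f(0)=(1+\rho)/(1-\rho)$ and $\beta=(F+1/F)/2$. Integration gives

$$
p=(1+2\beta u+u^2)^{-1/2},\qquad V_f=\frac{\beta+1/u}{\beta+u}.
$$

Since $V_f$ decreases, Lemma III.2 settles matched noise. For white noise, $V_1=1/u$ decreases, and $U_1$ decreases by (9) because $\mathbb E_\nu[1/z]\ge1$.

The condition $\rho\le2-\sqrt3$ is equivalent to $\beta F\le2$. The derivative of $(F+u)^2p$ has the sign of

$$
(2-\beta F)+(3\beta-F)u+u^2,
$$

which is then nonnegative. For every $g$, the function $(F+u)^2A_g$ is nonincreasing, since $f\le F$. Thus $U_g$ and $V_g=U_g(1+V_f)$ are nonincreasing, and $(f,g)$ is monotone.

Suppose instead that $\beta F>2$. Take exponentially correlated noise and let its correlation length tend to infinity, so that $g$ concentrates at $\theta=0$. The quantity $(F+u)^2A_g$ lies between $\langle gf\rangle$ and $F^2\langle g/f\rangle$, so it tends to $F$ uniformly in $u$. Hence, uniformly,

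$$
\Phi_a(u)\to\frac Fa\,\frac{1+a^2+2\beta u+u^2}{(F+u)^2}.
$$

At $a=1$ and $u=0$, this is $2/F$. At $a=\sqrt{\beta F-1}>1$, it is at least $\beta/a$ for all $u$, because $\beta\le F$. The ratio of these values is

$$
\frac{\beta F}{2\sqrt{\beta F-1}}=\frac{1+\rho^2}{2\sqrt{2\rho}\,(1-\rho)}>1 .
$$

Lemma III.3 completes the proof of Theorem IV.3. ∎

## Appendix C: Scaling analysis

The function $n\mapsto nf^2/(f+n)^2$ has logarithmic slope in $[-1,1]$, is at most $f/4$, and integrates to $f$ against $dn/n$. This gives both stated properties of $H$. Dominated convergence also gives $H(n)\to0$.

For isotropic features, $\eta=\mathrm{df}_1=np(u)$ and $B=(1-\eta)^2$. As $n\to\infty$, the bound $p(u)<1/n$ forces $u\to\infty$, and then $up(u)\to1$. Uniformly in $\eta\in(0,1)$, we therefore have $u\sim n/\eta$ and

$$
U_f(u)\sim H(u)\ge(1-o(1))\,\eta H(n).
$$

By (2),

$$
\mathcal R\ge(1-\eta)^2+(1-o(1))\,\sigma^2\eta^2H(n)\ge(1-o(1))\,\frac{\sigma^2H(n)}{1+\sigma^2H(n)} .
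$$

Letting $\eta\to1$ gives the matching upper bound $\sigma^2V_f(u_n)\sim\sigma^2H(n)$.

For the converse, choose an even function $f_0$ whose distribution under uniform $\theta$ has density proportional to $r(x)/x^2$ on $[1,\infty)$. The integral condition on $r$ makes $f_0$ integrable. If $\vartheta<1$ is the Lipschitz constant, then $r(nv)/r(n)$ lies between $\min(v,1/v)^\vartheta$ and $\max(v,1/v)^\vartheta$. Therefore

$$
n\Big\langle\frac{f_0^2}{(f_0+n)^2}\Big\rangle\ \propto\ \int_{1/n}^\infty\frac{r(nv)}{(1+v)^2}\,dv\ \asymp\ r(n).
$$

Passing to $f=f_0/\langle f_0\rangle$ changes the argument and the value of this function by constant factors only. This proves Theorem V.1. ∎

## References

1. A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, Risk and cross validation in ridge regression with correlated samples, arXiv:2408.04607.
2. T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, *Ann. Statist.* **50** (2022).
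3. P. Nakkiran, P. Venkat, S. Kakade and T. Ma, Optimal regularization can mitigate double descent, arXiv:2003.01897.
4. P. Patil and J.-H. Du, Generalized equivalences between subsampling and ridge regularization, arXiv:2305.18496.
5. P. Patil, J.-H. Du and R. J. Tibshirani, Optimal ridge regularization for out-of-distribution prediction, arXiv:2404.01233.
6. B. Moniri and H. Hassani, Asymptotics of linear regression with linearly dependent data, arXiv:2412.03702.
7. K. Luo, Y. Li and P. Sur, ROTI-GCV: Generalized cross-validation for right-rotationally invariant data, arXiv:2406.11666.
8. G. Mel and S. Ganguli, A theory of high dimensional regression with arbitrary correlations between input features and target functions, *ICML* (2021).
9. L. Chen, Y. Min, M. Belkin and A. Karbasi, Multiple descent: Design your own generalization curve, arXiv:2008.01036.
10. K. H. Huang, H. Ye, S. Laha and M. Austern, The zero pattern of a design matrix drives multiple descent in over-parameterized regression, arXiv:2607.24041.
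11. P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler, Benign overfitting in linear regression, *Proc. Natl. Acad. Sci. USA* **117** (2020).
12. J. Karamata, Inégalités relatives aux quotients et à la différence de $\int fg$ et $\int f\int g$, *Publ. Inst. Math. (Beograd)* **2** (1948).
13. F. Rubio and X. Mestre, Spectral convergence for a general class of random matrices, *Statist. Probab. Lett.* **81** (2011).
14. U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications* (University of California Press, 1958).
15. Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, *Ann. Probab.* **21** (1993).
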